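# HOW CLOSE MUST THE TARGET BE FOR GRADIENT DESCENT TO TRAIN A DEEP LINEAR RESNET?

Claude

*Autonomous unpublished manuscript*

## Abstract

How close to its target must a well-conditioned deep linear residual network start? The recently introduced spectral-balance basins are defined by operator norms, but their convergence guarantee needs a residual that is small in Frobenius norm. In dimension $d$ this can cost a factor $\sqrt d$. We show, for square networks with whitened inputs, that almost all of this factor can be necessary. For every depth $L\ge12$ and every $\delta\in(0,1/2)$, one basin independent of $d$ contains, for all large $d$, a factorization of the identity with the following property. For each step size below a dimension-free threshold, there is a target within $d^{-1/2+\delta}$ of the identity in operator norm on which the loss never falls below $1/3$. Hence no Schatten $p$-norm with $p>2$ can replace the Frobenius norm in all basins. Conversely, small-step gradient descent trains every basin from distance $c\,d^{-1/2+c}$, where $c>0$ depends on the basin. If the inter-layer shape is small enough, or if $L=2$, a constant distance suffices. At all large depths, even factors within $O(1/L)$ of the identity can amplify a residual of norm $d^{-1/2+\delta}$ to constant size.

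## 1 Introduction

Consider gradient descent (GD) on

$$\mathcal L(F)=\tfrac12\|P(F)-Y\|_F^2,\qquad P(F)=F_L\cdots F_1,\qquad F_\ell\in\mathbb R^{d\times d}.$$

Anonymous (2027) describes a factorization by two radial coordinates $r_\pm$ and a shape coordinate $\Theta_{\rm sh}$. That paper proves linear convergence from basins in which these coordinates are bounded, under margin conditions that require a small initial loss. The coordinates are built from operator norms, whereas the loss sums over all directions. The guarantee therefore covers an operator-norm ball of targets whose radius is only of order $d^{-1/2}$. We ask how far this radius can be enlarged.

**Dimension-free training at small shape.** When $\Theta_{\rm sh}$ is below a threshold set by the radial bounds, the radius can be taken independent of both dimension and depth. In an arbitrary basin, the exponent $1/2$ can still be lowered by a basin-dependent amount.

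**Failure on almost-fitted targets.** Our main result is that this amount can be arbitrarily small. For $L\ge12$ and $\delta\in(0,1/2)$, we find a fixed basin and, for all large $d$ and all small step sizes, an instance in it with

$$P(F^{(0)})=I,\qquad \|Y-I\|_2\le d^{-1/2+\delta},\qquad \mathcal L(F^{(t)})\ge\tfrac13\quad\text{for all }t.$$

The loss is nonincreasing along this trajectory, and the step size may be arbitrarily small. From $F_\ell=I$, which represents the same predictor, GD learns the same target at a linear rate.

**Residual focusing.** The linearized dynamics contract the Frobenius norm, but they can move error between directions. We choose noncommuting layers for which a diagonal block of the residual follows a damped heat equation on a binary tree. An error spread thinly over $2^N$ branches then arrives at the root as a pulse of constant size. The pulse reverses the determinants of two layers, and at some intermediate amplitude GD fails.

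**Contributions.** We prove (i) operator-norm convergence guarantees in all spectral-balance basins, for whitened inputs; (ii) a failure theorem at depth $L\ge12$, showing that no exponent below $1/2$ works for all basins; and (iii) a depth-uniform amplification result for near-identity factors.

## 2 Related Work

**Convergence from small loss.** Bartlett et al. (2018) prove convergence from identity initialization when the initial loss is below a constant, and for symmetric positive definite targets. Arora et al. (2019) assume approximate balance and a deficiency margin, both in Frobenius norm. Zou et al. (2020) and Anonymous (2027) also bound the initial loss, and they allow more general data than we do. Hardt and Ma (2017) exclude spurious critical points in an operator-norm ball, but do not confine the trajectory to it.

At depth two much more is known, including local operator-norm estimates (Ye and Du, 2021) and global rates under a support-gap condition (Zhang and Peyré, 2026). The deep results of the latter paper assume an operator-norm bound along the trajectory. Min et al. (2023) and Al Mamun et al. (2027) obtain gradient-flow rates from the spectra of the layer imbalances.

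**Obstructions.** The failure examples of Bartlett et al. (2018) and the slow examples of Shamir (2019) have targets at least a constant distance from the initial predictor. Arora et al. (2019) give an unbalanced initialization that fails for a prescribed step size. The shape obstruction of Anonymous (2027) concerns one step and disappears when the step size is reduced. In our example the initialization is independent of the step size, its conditioning is bounded, and the distance to the target tends to zero. We know of no earlier example with these properties.

**Sources of the techniques.** Magajna (2011) showed that maps $E\mapsto\sum_jA_jEB_j$ with positive coefficients can have negative eigenvalues on the bounded operators of an infinite-dimensional space. He also proved that the spectrum is nonnegative in certain cases where the coefficients on one side commute. These results suggested our dichotomy, and we borrow his device of working in an off-diagonal block. They do not provide finite-dimensional exponents or nonlinear dynamics.

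The difference between $\ell^2$ and $\ell^\infty$ behavior on trees goes back to Kesten (1959). Building a heat solution from time derivatives of its boundary trace is the flatness method (Laroche et al., 1998). We also use the discrete form of imbalance conservation (Du et al., 2018; Anonymous, 2027) and a standard bound on approximately balanced factors (Arora et al., 2019; Bah et al., 2021).

## 3 Setup and the Trainable Radius

**Model.** We write $\|\cdot\|_2$ for the operator norm and $\|\cdot\|_{S_p}$ for the Schatten norms. Put

$$E=P(F)-Y,\qquad Q_\ell=F_L\cdots F_{\ell+1},\qquad R_\ell=F_{\ell-1}\cdots F_1.$$

GD is the update $F_\ell^+=F_\ell-\eta G_\ell$, where $G_\ell=Q_\ell^\top ER_\ell^\top$ and $\eta=\eta_0/L$. To first order, $E^+=E-\eta_0\mathcal K_FE$, where

$$\mathcal K_FE=\frac1L\sum_\ell Q_\ell Q_\ell^\top E\,R_\ell^\top R_\ell .$$

**Spectral-balance geometry.** Following Anonymous (2027), write invertible factors as $F_\ell=C_\ell e^{Z_\ell}C_{\ell-1}^\top$, with $C_0=I$, $C_\ell$ orthogonal and $Z_\ell$ symmetric. Set

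$$r_-=\sum_\ell\log\sigma_{\min}(F_\ell),\qquad r_+=\sum_\ell\log\|F_\ell\|_2,\qquad \Theta_{\rm sh}=L\sum_{\ell<L}\|Z_{\ell+1}-Z_\ell\|_2 .$$

For $\rho,\theta\ge0$, let $\mathcal B(\rho,\theta)=\{r_-\ge-\rho,\ r_+\le\rho,\ \Theta_{\rm sh}\le\theta\}$. In this basin $\|Z_i-Z_j\|_2\le\theta/L$, so

$$K^{-1/L}\le\sigma_{\min}(F_\ell)\le\|F_\ell\|_2\le K^{1/L},\qquad K=e^{\rho+\theta}.\tag{1}$$

**Trainable radius.** Given $L$ and $\eta_0$, let $\mathsf R_d(\rho,\theta)$ be the supremum of all $\varepsilon$ such that $\mathcal L(F^{(t)})\to0$ whenever $F^{(0)}\in\mathcal B(\rho,\theta)$ and $\|E^{(0)}\|_2\le\varepsilon$.

## 4 Operator-Norm Convergence

**Theorem 4.1 (Convergence beyond the Frobenius ball).** *For $\rho,\theta\ge0$ there are $c,C>0$ and $\vartheta\in(0,1)$ depending only on $(\rho,\theta)$, and $\theta_*>0$ depending only on $\rho$, with the following property. Let $L$ and $d$ be arbitrary, let $F^{(0)}\in\mathcal B(\rho,\theta)$, and let $0<\eta_0\le c$. Then $\mathcal L(F^{(t)})\le e^{-c\eta_0t}\mathcal L(F^{(0)})$ in each of these cases:*

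1. *$\|E^{(0)}\|_F^{1-\vartheta}\|E^{(0)}\|_2^{\vartheta}\le c$. This holds if $\|E^{(0)}\|_F\le c$, and also if $\|E^{(0)}\|_2\le c\,d^{-(1-\vartheta)/2}$.*
2. *$\|E^{(0)}\|_2\le c$, and either $\theta\le\theta_*$ or $L=2$. In this case also $\|E^{(t)}\|_2\le Ce^{-c\eta_0t}\|E^{(0)}\|_2$.*

The first case places no restriction on shape. By comparison, for $L\ge2$ the shape margin in Theorem 5.2 of Anonymous (2027) requires an outer bound $\theta_1>\theta e^{\theta_1/L}$, which forces $\theta<L/e$. Appendices A and B contain the proof.

## 5 Residual Focusing

**The tree.** Fix $\delta\in(0,1/4]$ and a large integer $N$. Let $\mathcal T$ be the complete binary tree of depth $N$, with each leaf extended by a path down to depth $N'=\lceil4^{\delta N}\rceil$. It has $O(2^{(1+2\delta)N})$ vertices. Put

$$\pi_0=1,\qquad \pi_k=2^{-(\min\{k,N\}-1)/2}\quad(k\ge1).$$

An edge from a vertex $v$ at depth $k$ to its child $v'$ has weight $\alpha_{vv'}=\pi_{k+1}/\pi_k\in\{1,2^{-1/2}\}$. On diagonal matrices $U=\operatorname{diag}(U_v)_{v\in\mathcal T}$, define the self-adjoint operator $\Delta$ by

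$$\langle U,\Delta U\rangle=\sum_{vv'}(\alpha_{vv'}U_v-U_{v'})^2 .$$

**The pulse.** Iteration $t$ will correspond to time $\tau=ht$. We write $\partial f(\tau)=(f(\tau+h)-f(\tau))/h$.

**Proposition 5.1 (Focusing at the root).** *Fix $\delta\in(0,1/4]$ and an even $m\ge4$. There are $\mu\in(0,1)$, $C$ and $N_0$ such that the following holds for $N\ge N_0$ and $h\in(0,1]$. There are $\tau_*\ge0$ and diagonal matrices $U(\tau)$, $\tau\in h\mathbb N_0$, such that, with $\omega(\tau)=(1+|\tau-\tau_*|)^{-m}$:*

1. *$\|U(0)\|_2\le2^{1-(1/2-\delta)N}$;*
2. *the root entry $u_0$ satisfies $u_0\ge0$ and $h\sum_\tau u_0(\tau)=1$;*
3. *$\|U\|_{S_4}\le C\omega$;*
4. *$\|\partial U+(\Delta+\mu)U\|_F\le3\cdot2^{-\delta N}\omega$.*

The third property is what allows a nonlinear analysis. Although $\|U\|_F$ may be large, every term quadratic in $U$ has bounded Frobenius norm, by Hölder's inequality. The proof is in Appendix C.

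## 6 Dimension-Dependent Obstructions

**Theorem 6.1 (Failure on almost-fitted targets).** *Let $L\ge12$ and $\delta\in(0,1/2)$. There are $\rho,\theta,\eta_*>0$ and $d_0$, depending only on $(L,\delta)$, such that the following holds. For every $d\ge d_0$ there is $F^{(0)}\in\mathcal B(\rho,\theta)$ with $P(F^{(0)})=I$ such that, for each $\eta_0\in(0,\eta_*]$, some target $Y$ satisfies*

$$\|Y-I\|_2\le d^{-1/2+\delta}$$

*and*

$$\mathcal L(F^{(t)})\ge\mathcal L(F^{(t+1)})\ge\tfrac12\sigma_{\min}(Y)^2\ge\tfrac13\qquad\text{for all }t\ge0 .$$

Six layers implement $\Delta$, and two more couple the root to one extra coordinate. We then consider a segment of targets $Y_s$, $0\le s\le1$. At $s=0$ nothing moves. At $s=1$ the pulse permanently reverses the determinant of a coupling layer. At every late iteration, therefore, some $s$ gives a singular predictor. Monotonicity of the loss and compactness yield a single $s$ that fails forever. Appendix D gives the proof.

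**Corollary 6.2 (Sharp exponent and sharp norm).** *Let $L\ge12$.*

1. *For each $\delta\in(0,1/2)$ there are $\rho,\theta,c>0$ such that, for $0<\eta_0\le c$ and all large $d$,*
$$c\,d^{-1/2+c}\le\mathsf R_d(\rho,\theta)\le d^{-1/2+\delta},\qquad\text{whereas}\qquad \mathsf R_d(\rho,\theta_*(\rho))\ge c .$$
2. *For small step sizes, every basin admits a dimension-free convergence criterion of the form $\|E^{(0)}\|_{S_p}\le c$ if and only if $p\le2$.*

*Proof.* Combine Theorems 4.1 and 6.1. For $p>2$, take $\delta<1/2-1/p$ and use $\|E\|_{S_p}\le d^{1/p}\|E\|_2$. □

**The near-identity regime.** The factors in Theorem 6.1 are far from the identity. Focusing also occurs under the usual residual scaling.

**Proposition 6.3 (Depth-uniform amplification).** *For $\delta\in(0,1/2)$ there are $\rho,\theta,C,c>0$ and $L_0,d_0$ such that the following holds for all $L\ge L_0$ and $d\ge d_0$. There is $F^{(0)}\in\mathcal B(\rho,\theta)$ with $P(F^{(0)})=I$ and $\max_\ell\|F^{(0)}_\ell-I\|_2\le C/L$ such that, for each $\eta_0\in(0,c]$, some target satisfies*

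$$\|E^{(0)}\|_2\le d^{-1/2+\delta},\qquad \sup_t\|E^{(t)}\|_2\ge c .$$

Here $\rho$ and $\theta$ do not grow with depth. For large $L$ and sufficiently small initial loss, these basins meet the margin conditions of Anonymous (2027). Even there, the estimate on $\|E^{(t)}\|_2$ in Theorem 4.1(2) fails without the small-shape hypothesis. See Appendix E.

## 7 Limitations and Conclusion

At depth at least twelve, inter-layer shape can decide whether the trainable radius is constant or nearly $d^{-1/2}$, with the radial bounds held fixed. Reducing the step size does not remove this effect.

We do not settle depths $3$ through $11$. The failing target depends on the step size, and we do not claim that failing targets have positive measure. The constants in Theorem 6.1 are large, and we do not place that example in the range $\theta<L/e$. In that range we prove amplification, but not failure to converge.

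## A Depth-Uniform Linearization

Let $F^{(0)}$ satisfy (1). Write $\mathcal K_0=\mathcal K_{F^{(0)}}$, so that $K^{-2}\preceq\mathcal K_0\preceq K^2$ for the Frobenius inner product. For another factorization $F$, put $\xi_p=L\max_\ell\|F_\ell-F^{(0)}_\ell\|_{S_p}$.

**Lemma A.1.** *Suppose $\xi_\infty\le1/(2K)$, $\|E\|_2\le1$ and $\eta_0\le1$. There is $C=C(K)$ such that $C^{-1}\preceq\mathcal K_F\preceq C$ and $\|G_\ell\|_{S_p}\le C\|E\|_{S_p}$. Moreover, for $1/r=1/p+1/p'\le1$,*

$$\|(\mathcal K_F-\mathcal K_0)M\|_{S_r}\le C\xi_p\|M\|_{S_{p'}},\qquad \|E^+-(I-\eta_0\mathcal K_F)E\|_{S_r}\le C\eta_0^2\|E\|_{S_p}\|E\|_{S_{p'}} .$$

*Proof.* Each singular value of $F_\ell$ is within a factor $1\pm1/(2L)$ of its initial value. All partial products and their inverses therefore have norm at most $C$, which gives the first two claims.

By telescoping, $Q_\ell$ and $R_\ell$ have moved by at most $C\xi_p$ in $S_p$. Hölder's inequality gives the third claim.

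In the expansion of $P(F^+)$ there are $\binom Lj$ terms containing $j\ge2$ updates. Each has $S_r$-norm at most $C(C\eta_0/L)^j\|E\|_{S_p}\|E\|_{S_{p'}}$. Summing over $j$ gives the last claim. □

## B Proof of the Operator-Norm Convergence Theorem

Let $b>0$ be a small constant depending on $K$. Suppose $\xi_\infty\le b$, $\eta_0\le b$ and $\|E\|_2\le1$. By Lemma A.1,

$$\|E^+-(I-\eta_0\mathcal K_0)E\|\le Cb\eta_0\|E\|\tag{2}$$

in both the operator norm and the Frobenius norm. Hence

$$\|E^+\|_F\le\Big(1-\frac{\eta_0}{2K^2}\Big)\|E\|_F,\qquad \|E^+\|_2\le(1+2K^2\eta_0)\|E\|_2 .\tag{3}$$

It suffices to find a function $\Phi(E)\ge\|E\|_2$ with $\Phi(E^+)\le e^{-c\eta_0}\Phi(E)$ under these hypotheses. Summing the updates then gives $\xi_\infty\le C\Phi(E^{(0)})$. If $\Phi(E^{(0)})$ is small, the hypotheses persist by induction, and (3) gives the rate for the loss.

**Case 1.** Take $\Phi(E)=\|E\|_F^{1-\vartheta}\|E\|_2^\vartheta$ with $\vartheta=1/(16K^4)$. By (3), it contracts by the factor $e^{-\eta_0/(4K^2)}$.

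**Case 2.** In the small-shape case, assume $\theta_*\le1$ and use $K=e^{\rho+1}$. At initialization put $S=(F_LF_L^\top)^L$. Since $Q_\ell=C_Le^{Z_L}\cdots e^{Z_{\ell+1}}C_\ell^\top$ and $\|e^{Z_j}-e^{Z_L}\|_2\le K^{1/L}\theta/L$, telescoping gives

$$\varsigma:=\max_\ell\|Q_\ell Q_\ell^\top-S^{1-\ell/L}\|_2\le2K^2\theta .$$

If $L=2$, then $\varsigma=0$ for every $\theta$.

Split $[K^{-2},K^2]$ into $n=n(K)$ intervals on which each function $x^s$, $0\le s\le1$, varies by at most $1/(2K^6)$. Let $\Pi_i$ be the corresponding spectral projections of $S$, and pick a point $x_i$ in each interval. The matrix

$$M_i=\frac1L\sum_\ell x_i^{1-\ell/L}R_\ell^\top R_\ell$$

has spectrum in $[K^{-4},K^4]$, and

$$\|\Pi_i\mathcal K_0E-\Pi_iEM_i\|_2\le\frac{\|\Pi_iE\|_2}{2K^4}+K^2\varsigma\|E\|_2 .$$

Set $\Phi(E)=\sqrt n\max_i\|\Pi_iE\|_2$, so that $\|E\|_2\le\Phi(E)\le\sqrt n\|E\|_2$. With (2), we obtain

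$$\Phi(E^+)\le\Big(1-\frac{\eta_0}{2K^4}+C\sqrt n\,(\varsigma+b)\eta_0\Big)\Phi(E).$$

This is a contraction when $b$ and $\theta_*$ are small. □

## C Proof of the Focusing Proposition

### C.1 A pulse for the discrete heat equation

**Lemma C.1.** *With the quantifiers of Proposition 5.1, there are functions $u_k$ on $h\mathbb N_0$, for $k\ge0$, satisfying*

$$\partial u_k=u_{k-1}+u_{k+1}-(2+\mu)u_k,\qquad u_{-1}:=u_1,\tag{4}$$

*and:*

- *(a) $u_0\ge0$ and $h\sum_\tau u_0=1$;*
- *(b) $|u_k|\le C2^{k/8}\omega$;*
- *(c) $|u_k|\le2^{\delta N}\omega/(k+1)$;*
- *(d) $|u_k(0)|\le2^{-N}$ for $k\le N$.*

*Proof.* The constants $C_0,\dots,C_3$, and all constants in the first step, depend only on $m$. Let $T_k$ be the Chebyshev polynomials.

**The root signal.** For odd $M$, define

$$p(x)=\big(4x(1-x)\big)^M\left(\frac{T_M(x-\frac12)}{M(x-\frac12)}\right)^m=\sum_jp_jx^j,\qquad \gamma(y)=p(e^{-y/M})\int_0^1e^{-vy/M}\,dv .$$

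Then $\gamma(y)=\int e^{-\lambda y}\,d\sigma(\lambda)$, where $\sigma$ has density $Mp_j$ on $[j/M,(j+1)/M]$. This signed measure is supported in $[1,m+2]$ and has total variation $\sum_j|p_j|\le C_0^M$. It annihilates polynomials of degree below $M$, because $\gamma$ vanishes to order $M$ at zero. Also $\gamma\ge0$ on $[0,\infty)$, and $\gamma(y_*)\ge1/2$ at $y_*=M\log2$.

We claim that, for $y\ge0$ and $\zeta\in\mathbb C$,

$$|\gamma(y+\zeta)|\le C_1e^{C_1|\zeta|}(1+|y-y_*|)^{-m}.\tag{5}$$

The total-variation bound gives

$$(1+|y-y_*|)^m|\gamma(y+\zeta)|\le C(2^mC_0)^Me^{-y/2+(m+2)|\zeta|}.$$

This proves (5) if $|\zeta|\ge M/8$, or if $y\ge C'M$ for a suitable $C'$.

In the remaining region, put $x=e^{-(y+\zeta)/M}$ and $x_0=e^{-y/M}$. Then $|x-x_0|\le2|\zeta|/M\le1/4$, so $|4x(1-x)|^M\le e^{C|\zeta|}$. On $|v|\le3/4$ the function $\arcsin$ is Lipschitz and $T_M(v)=\pm\sin(M\arcsin v)$. Since $|\sin z|\le e^{|\operatorname{Im}z|}\min\{1,|z|\}$,

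$$\left|\frac{T_M(x-\frac12)}{M(x-\frac12)}\right|\le\frac{Ce^{C|\zeta|}}{1+M|x-\frac12|}\le\frac{Ce^{C|\zeta|}(1+2|\zeta|)}{1+M|x_0-\frac12|}.$$

In this region $M|x_0-\frac12|\ge c|y-y_*|$, and the integral in $\gamma$ is bounded. This proves (5). Cauchy's estimate on a circle of radius $j$ now gives

$$|\gamma^{(j)}(y)|\le C_2^{j+1}(1+|y-y_*|)^{-m}.\tag{6}$$

**The solution.** Fix $a$ with $C_0^{1/a}\le2^{\delta/2}$, and let $M$ be the least odd integer with $M\ge N/a$. Let $\beta\le1/(2m+4)$ be a small positive constant depending on $(\delta,m)$. Put

$$\mu=\beta/2,\qquad \tau_*=y_*/\beta,\qquad g(\tau)=\gamma(\beta\tau),\qquad u_k=T_k\Big(1+\frac{\partial+\mu}2\Big)g .$$

The Chebyshev recurrence is exactly (4). Equivalently,

$$u_k(\tau)=\int e^{-\lambda\beta\tau}T_k(\psi(\lambda))\,d\sigma(\lambda),\qquad \psi(\lambda)=1+\frac\mu2-\frac{1-e^{-\lambda\beta h}}{2h}.\tag{7}$$

On the support of $\sigma$ we have $\psi\in[0,1]$.

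**(a)** By (6), $g\ge1/4$ on $[\tau_*,\tau_*+2]$ when $\beta$ is small. Thus $h\sum g\ge1/4$. At the end we divide all $u_k$ by this sum, which costs at most a factor $4$ in the bounds below.

**(b)** The difference $\partial^ig(\tau)$ is an average of $g^{(i)}$ over $[\tau,\tau+ih]$. So (6) and $(1+i)^m\le2^{mi}$ give

$$|(\partial+\mu)^jg|\le C_2\beta^{-m}(C_3\beta)^j\omega .$$

The coefficient of $x^j$ in $T_k(1+x/2)$ is $\prod_{i=0}^{j-1}(k^2-i^2)/(2j)!$, which lies in $[0,k^{2j}/(2j)!]$. Hence $|u_k|\le C_2\beta^{-m}e^{k\sqrt{C_3\beta}}\omega$. This gives (b) for small $\beta$.

**(c)** On each interval $[j/M,(j+1)/M]$, change the variable in (7) from $\lambda$ to $\psi$. The factor multiplying $Mp_jT_k(\psi)$ becomes $(2/\beta)e^{-\lambda\beta(\tau-h)}$. It is monotone and at most $4e^{-\beta\tau}/\beta$. Since $T_k$ has a primitive of size $O(1/(k+1))$ on $[-1,1]$, integration by parts gives

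$$|u_k(\tau)|\le\frac{CMC_0^Me^{-\beta\tau}}{\beta(k+1)}\le C_\beta\frac{M^{m+1}C_0^M}{k+1}\,\omega(\tau).$$

By the choice of $a$, this gives (c) for large $N$.

**(d)** For complex $|\lambda|\le1/\beta$ we have $|\psi(\lambda)|\le3$, so $|T_k(\psi(\lambda))|\le7^k$. Subtract from $T_k\circ\psi$ its Taylor polynomial of degree $M-1$, which $\sigma$ annihilates. For $k\le N$, Cauchy's estimate yields

$$|u_k(0)|\le2\cdot7^N\big(C_0(m+2)\beta\big)^M .$$

Since $M\ge N/a$, this is at most $2^{-N-2}$ for small $\beta$. □

### C.2 Proof of Proposition 5.1

Set $U_v=\pi_ku_k$ for $v$ at depth $k$. Property 1 follows from (c) and (d), and property 2 is (a).

There are $2\pi_k^{-2}$ vertices at depth $k\ge1$. Using (b) for $k\le N$ and (c) for $k>N$,

$$\|U\|_{S_4}^4\le2\sum_k\pi_k^2u_k^4\le C\omega^4\Big(\sum_{k\le N}2^{-k/2}+2^{(4\delta-1)N}\sum_{k>N}k^{-4}\Big)\le C\omega^4 .$$

This is property 3.

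The squared weights of the edges from a vertex to its children sum to $2$ at the root and to $1$ at every other non-leaf vertex. Hence $(\Delta U)_v=\pi_k(2u_k-u_{k-1}-u_{k+1})$ for $k<N'$. By (4), $\partial U+(\Delta+\mu)U$ is supported at depth $N'$. Its Frobenius norm is $\sqrt2\,|u_{N'+1}-u_{N'}|$, so (c) gives property 4. □

### C.3 Passing to every large dimension

Both constructions below have dimension at most $2|\mathcal T|+1\le C2^{(1+2\delta)N}$ and initial residual $O(2^{-(1/2-\delta)N})$. Given $d$, take the largest $N$ that fits, and pad all factors and the target with an identity block. GD leaves that block unchanged.

Since $(1/2-\delta)/(1+2\delta)\ge1/2-2\delta$, the initial residual is at most $d^{-1/2+3\delta}$ for large $d$. We therefore run each construction with one third of the $\delta$ in its statement.

## D Proof of the Failure Theorem

Apply Proposition 5.1 with $m=20L$. We choose a small $\nu>0$ and put $\epsilon=\nu^{20L}$. We then take $h\le h_*(\nu)$, and $N$ so large that $2^{-\delta N}\le\nu^5$.

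The constants $c$, $C$ and those in $O(\cdot)$ depend only on $(L,\delta)$. Constants denoted by $\Lambda$ may also depend on $\nu$. None depends on $N$, on $h$, or on the parameter $s$ introduced below. Tuples of matrices carry the product Frobenius norm, and their other norms are maxima over layers.

### D.1 The initialization

**Six terms implement the tree.** Split the edges of $\mathcal T$ into three matchings. For the $j$th matching, write

$$\sum_{vv'}(\sqrt{\alpha_{vv'}}\,\mathbf 1_v\pm\mathbf 1_{v'})(\sqrt{\alpha_{vv'}}\,\mathbf 1_v\pm\mathbf 1_{v'})^\top=\mathsf D_j\pm\mathsf O_j,$$

where $\mathsf D_j$ is diagonal and $\mathsf O_j$ is off-diagonal. Define $\kappa\in[\mu/4,\mu/3]$ by

$$3\kappa+2\epsilon+(L-8)\epsilon^2=\mu .$$

The matrices $\Gamma_j^\pm=(\mathsf D_j^2+\kappa I)^{1/2}\pm\mathsf O_j$ have spectrum in $[c,C]$, because $\mathsf D_j\pm\mathsf O_j\succeq0$ and $0\preceq\mathsf D_j\preceq I$. Let $(A_\ell,B_\ell)$, $2\le\ell\le7$, enumerate the six pairs $(\frac12\Gamma_j^\pm,\Gamma_j^\mp)$. For diagonal $U$ the mixed terms cancel, so

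$$\sum_{\ell=2}^7A_\ell UB_\ell=\sum_j\big((\mathsf D_j^2+\kappa I)U-\mathsf O_jU\mathsf O_j\big)=(\Delta+3\kappa)U.\tag{8}$$

Also set $A_1=B_8=I$.

**The factors.** Work in $\mathbb V_a\oplus\mathbb R\mathsf e\oplus\mathbb V_b$. Here $\mathsf e$ is a unit vector, and $\mathbb V_a,\mathbb V_b$ are copies of $\mathbb R^{\mathcal T}$ with root vectors $o_a,o_b$. Put

$$a_1=\mathsf e+\nu o_a,\qquad b_1=\mathsf e+\nu^2o_b,\qquad a_2=\mathsf e+\nu^2o_a,\qquad b_2=\mathsf e+\nu o_b .$$

Define $H_0=I$, $H_\ell=I$ for $\ell\ge12$, and

$$
\begin{aligned}
H_\ell&=\operatorname{diag}(\epsilon A_\ell^{-1},\,1,\,\epsilon^{-1}B_{\ell+1})\quad(1\le\ell\le7),\\
H_8&=I+\epsilon^{-1}b_1b_1^\top,\qquad H_9=(I+\epsilon^{-1}\nu a_1a_1^\top)^{-1},\\
H_{10}&=I+\epsilon^{-1}b_2b_2^\top,\qquad H_{11}=(I+\epsilon^{-1}\nu a_2a_2^\top)^{-1}.
\end{aligned}
$$

Let $F^{(0)}_\ell=H_\ell^{1/2}H_{\ell-1}^{-1/2}$. The product telescopes to $I$. All singular values lie in $[1/\Lambda,\Lambda]$, so $F^{(0)}\in\mathcal B(L\log\Lambda,2L^2\log\Lambda)$. The initialization does not depend on $h$.

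**A change of variables.** Write $F_\ell=H_\ell^{1/2}X_\ell H_{\ell-1}^{-1/2}$ and $\eta=h\epsilon^2$. Then $P(F)=P(X)$ and $X_\ell(0)=I$. If $J$ denotes the derivative of $P$ at $X$, GD becomes

$$\partial X=-\mathcal MJ^*E,\qquad (\mathcal MG)_\ell=(\epsilon H_\ell^{-1})\,G_\ell\,(\epsilon H_{\ell-1}).$$

Let $\mathfrak n$ be the space of matrices with rows supported in $\mathbb V_a$ and columns supported in $\mathbb V_b$. Write $G_{ab}$ for the projection of $G$ onto $\mathfrak n$.

The operator $\mathcal M$ is positive definite, and $\|\mathcal M-\mathcal M^0\|\le C\epsilon$, where

$$\mathcal M^0_\ell G=A_\ell G_{ab}B_\ell\quad(2\le\ell\le7),\qquad \mathcal M^0_{7+2i}G=\nu(a_i^\top Gb_i)\,a_ib_i^\top\quad(i=1,2),$$

and all other components of $\mathcal M^0$ vanish.

Let $\mathcal S$ be the range of $\mathcal M^0$. Split each tuple orthogonally as $W=W^\parallel+W^\perp$ with $W^\parallel\in\mathcal S$, and set

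$$\|W\|_*=\|W^\parallel\|_F+\epsilon^{-1/2}\|W^\perp\|_F .$$

The compression of $\mathcal M$ to $\mathcal S^\perp$ has norm $O(\epsilon)$, and $\|\mathcal M_9\|,\|\mathcal M_{11}\|=O(\nu)$. The Cauchy–Schwarz inequality for the form $\mathcal M$ therefore gives

$$\|\mathcal MG\|_*+\nu^{-1/2}\max_{\ell\in\{9,11\}}\|(\mathcal MG)_\ell\|_F\le C\langle G,\mathcal MG\rangle^{1/2}.\tag{9}$$

### D.2 The reference trajectory

Regard $U(\tau)$ as an element of $\mathfrak n$. For $s\in[0,1]$, put

$$\bar E=2s\nu^{-4}U,\qquad Y_s=I-\bar E(0).$$

Then $\|Y_s-I\|_2\le4\nu^{-4}2^{-(1/2-\delta)N}\le4\nu$. Define a tuple $V$ with entries in $\mathfrak n$ by

$$V_\ell=A_\ell\bar EB_\ell\ \ (2\le\ell\le7),\qquad V_1=V_8=\epsilon\bar E,\qquad V_\ell=\epsilon^2\bar E\ \ (\ell\ge9).$$

By (8) and the choice of $\kappa$,

$$\mathsf r_0:=\partial\bar E+\sum_\ell V_\ell\quad\text{satisfies}\quad\|\mathsf r_0\|_F\le C\nu\omega .$$

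Let $\bar X_\ell(0)=I$ and $\partial\bar X=-V$. Then $\bar X_\ell-I\in\mathfrak n$ and $\|\bar X-I\|_{S_4}\le C\nu^{-4}$. We measure the deviation of GD from this reference by

$$W=X-\bar X,\quad \Xi=E-\bar E,\quad w=\|W\|_*,\quad z=\|\Xi\|_F,\quad q=\langle J^*\Xi,\mathcal MJ^*\Xi\rangle^{1/2}.$$

Write $W^\parallel_{7+2i}=x_ia_ib_i^\top$ and $\Sigma=\sum_{\ell=2}^7W^\parallel_\ell$. Put $X^\circ=\bar X+W^\parallel$.

An element of $\mathfrak n$ annihilates, on both sides, every element of $\mathfrak n$ and every $a_ib_j^\top$. Since $b_2^\top a_1=1$,

$$P(X^\circ)=I+\sum_\ell(\bar X_\ell-I)+\Sigma+x_1a_1b_1^\top+x_2a_2b_2^\top+x_1x_2a_2b_1^\top .\tag{10}$$

Let $J_\circ$ and $J_I$ be the derivatives of $P$ at $X^\circ$ and at $(I,\dots,I)$. The same algebra gives, for every matrix $M$,

$$J_\circ V=\sum_\ell V_\ell,\qquad \big((J_\circ^*M)_\ell\big)_{ab}=M_{ab}.\tag{11}$$

### D.3 The bootstrap

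Put $\chi(\tau)=1+(\tau-\tau_*)_+$ and $\varpi(\tau)=(1+|\tau-\tau_*|)^{-4}$, so that $\chi^{2L}\omega\le\varpi$. We prove by induction that

$$|x_1|,|x_2|\le3\chi,\qquad w\le\chi/\nu,\qquad z\le1/\nu,\qquad \max_\ell\|F_\ell\|_2\le\Lambda_0.\tag{H}$$

The next lemma fixes $\Lambda_0$. Let $D_\ell=F_{\ell+1}^\top F_{\ell+1}-F_\ell F_\ell^\top$.

**Lemma D.1 (Bounded factors).** *If $\|P(F)\|_2\le b$ and $\|D_\ell\|_2\le b$ for all $\ell$, then $f:=\max_\ell\|F_\ell\|_2\le\Lambda_0(b,L)$.*

*Proof.* We have $\|(F_\ell F_\ell^\top)^\ell-(F_{\ell+1}^\top F_{\ell+1})^\ell\|_2\le\ell bf^{2\ell-2}$. Induction on the number of factors gives $\|PP^\top-(F_LF_L^\top)^L\|_2\le L^2bf^{2L-2}$. Since $\|F_L\|_2^2\ge f^2-Lb$, it follows that $(f^2-Lb)_+^L\le b^2+L^2bf^{2L-2}$. This bounds $f$. □

Choose $b=b(\nu)$ larger than both $1+\max_\ell\|D_\ell(0)\|_2$ and $\|Y_s\|_2+\sup_\tau\|\bar E\|_2+1/\nu$. Use the resulting $\Lambda_0$ in (H). Then (H) holds at time zero.

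Whenever (H) holds,

$$\|X-I\|_{S_4}+\|X^\circ-I\|_{S_4}\le C\nu^{-4}\chi,\qquad \|X-X^\circ\|_F\le\nu^{10L-1}\chi .$$

Telescoping products gives $\|J\|\le C\nu^{-4L}\chi^L$ and

$$
\begin{aligned}
\|P(X)-P(X^\circ)\|_F&\le C\nu^{6L}\chi^L,\\
\|(J-J_\circ)M\|_F,\ \ \|(J-J_\circ)^*M\|_F&\le C\nu^{6L}\chi^L\|M\|_2,
\end{aligned}\tag{12}
$$

where $M$ is a tuple or a matrix, as appropriate.

**Lemma D.2 (The force exerted by the pulse).** *Let $k$ be the tuple whose only nonzero entries are*

$$k_9=2su_0(1+\nu x_2)a_1b_1^\top,\qquad k_{11}=2su_0(1+\nu x_1)a_2b_2^\top .$$

*Under (H),*

$$\mathcal MJ^*\bar E=V+k+\mathsf r_1,\qquad JV=\sum_\ell V_\ell+\mathsf r_2,\qquad \|\mathsf r_1\|_*+\|\mathsf r_2\|_F\le C\nu^{5L}\chi^L\omega .$$

*Proof.* The bound on $\mathsf r_2$ follows from (11) and (12). For $\mathsf r_1$, write $\mathcal MJ^*\bar E$ as

$$\mathcal M^0J_\circ^*\bar E+(\mathcal M-\mathcal M^0)J_I^*\bar E+(\mathcal M-\mathcal M^0)(J_\circ-J_I)^*\bar E+\mathcal M(J-J_\circ)^*\bar E .$$

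By (11), the first term equals $V_\ell$ in layers $2,\dots,7$. Differentiating (10) in $x_1$ gives

$$\nu\,a_1^\top(J_\circ^*\bar E)_9b_1=\nu\langle\bar E,\,a_1b_1^\top+x_2a_2b_1^\top\rangle=2su_0(1+\nu x_2).$$

So the first term equals $k_9$ in layer $9$, and likewise $k_{11}$ in layer $11$.

In the second term, $J_I^*\bar E=(\bar E,\dots,\bar E)$. This term vanishes in layers $2,\dots,7$. Since $b_i\perp\mathbb V_a$ and $a_i\perp\mathbb V_b$, it equals $V_\ell$ in all other layers, except for an extra summand

$$\epsilon(\nu a_ia_i^\top\bar E+\bar Eb_ib_i^\top)$$

in layer $7+2i$. That summand has rank at most two, so its Frobenius norm is $O(\epsilon\nu^{-4}\omega)$.

Each summand of $(J_\circ-J_I)^*\bar E$ contains $\bar E$ and at least one factor $(X_\ell^\circ-I)^\top$. By Hölder's inequality with two $S_4$ factors, the third term has Frobenius norm $O(\epsilon\nu^{-4L}\chi^L\omega)$. Passing to $\|\cdot\|_*$ in these last two bounds costs a factor $O(\epsilon^{-1/2})$.

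Finally, (9) and (12) bound the $\|\cdot\|_*$-norm of the fourth term by $C\nu^{6L-4}\chi^L\omega$. □

**Lemma D.3 (Control for all time).** *For small $\nu$, all $h\le h_*(\nu)$ and all $s\in[0,1]$, (H) holds at all times and the loss is nonincreasing. Moreover,*

$$z\le C,\qquad \partial z\le C\varpi,\qquad \Big|x_i(\tau)+2sh\sum_{\tau'<\tau}u_0(\tau')\Big|\le C\sqrt\nu\,\chi(\tau).\tag{13}$$

*Proof.* Assume that (H) holds at all times before $\tau$. At those times,

$$\partial W=-\mathcal MJ^*\Xi-k-\mathsf r_1.\tag{14}$$

By (9),

$$\partial w\le C(q+\varpi),\qquad |\partial x_i+2su_0|\le C\sqrt\nu\,(q+\varpi).\tag{15}$$

**The residual.** The last two bounds in (H) give $\|J\|\le\Lambda$, $q\le\Lambda$ and $\|\partial X\|_{S_4}\le\Lambda(q+\omega)$. For small $h$, the terms of $P(X+h\partial X)$ of order at least two in $h$ therefore sum to a matrix $\mathsf r_3$ with $\|\mathsf r_3\|_F\le\Lambda h^2(q^2+\omega^2)$. By Lemma D.2,

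$$\Xi^+=(I-hJ\mathcal MJ^*)\Xi-h(\mathsf r_0+\mathsf r_2+Jk+J\mathsf r_1)+\mathsf r_3 .$$

Equations (10) and (12) give $\|Jk\|_F\le C\chi^L\omega$. Also $\|J\mathsf r_1\|_F\le C\nu^L\chi^{2L}\omega$. So the four-term sum has norm at most $C\varpi$.

If $h\|J\mathcal MJ^*\|\le1$, the first term has squared norm at most $z^2-hq^2$. Its norm is then at most $z-hq^2/(2z)$, where we read $q^2/z$ as $0$ if $z=0$. Since $z\le1/\nu$, a small enough $h_*$ absorbs $\mathsf r_3$ and gives

$$\partial z\le-\frac{q^2}{4z}+C\varpi.\tag{16}$$

**Summation.** Let $\Psi(\tau')=h\sum_{\tau''<\tau'}\varpi(\tau'')$, so that $\Psi(\tau')\le C(1+(\tau_*-\tau')_+)^{-3}$. Since $z(0)=0$, summing (16) gives, for all $\tau'\le\tau$,

$$z(\tau')\le C\Psi(\tau'),\qquad h\sum_{\tau''<\tau'}q^2\le C\Psi(\tau')^2 .$$

Apply the Cauchy–Schwarz inequality on each unit time interval. The contributions from before $\tau_*$ are summable, and each later interval contributes at most $C$. Hence $h\sum_{\tau'<\tau}q\le C\chi(\tau)$.

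Now (15) gives $w(\tau)\le C\chi(\tau)$ and the last bound in (13). For small $\nu$, the first three parts of (H) follow at time $\tau$.

**The factor norms.** The identity $G_\ell F_\ell^\top=F_{\ell+1}^\top G_{\ell+1}$ gives

$$D_\ell^+-D_\ell=\eta^2(G_{\ell+1}^\top G_{\ell+1}-G_\ell G_\ell^\top).$$

We have $\eta\|G_\ell\|_2=\|F_\ell^+-F_\ell\|_2\le\Lambda h(q+\omega)$. So the total drift of $D_\ell$ up to time $\tau$ is at most $\Lambda h\le1$. Also $P=Y_s+\bar E+\Xi$ has norm at most $b$ at time $\tau$. Lemma D.1 gives the last part of (H) and closes the induction.

**Monotonicity.** On the segment between consecutive iterates, all factors and the residual have operator norm at most $\Lambda$. The second derivative of the loss in a direction $M$ is thus at most

$$\|P'[M]\|_F^2+\|E\|_2\|P''[M,M]\|_{S_1}\le\Lambda\|M\|_F^2 .$$

For small $h_*$, the descent lemma applies. □

### D.4 A permanent sign change

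Let $\tau_1$ be the first grid time after $\tau_*+\nu^{-1/(4L)}$.

**Lemma D.4.** *For small $\nu$, $h\le h_*(\nu)$ and $s=1$, we have $\det X_9(\tau)<0$ for all $\tau\ge\tau_1$.*

*Proof.* By the definition of $\mathsf r_0$, we have $P(\bar X)-Y_s-\bar E=-h\sum_{\tau'<\tau}\mathsf r_0=O(\nu)$. So (10) and (12) give, in Frobenius norm,

$$\Xi=\Sigma+\big((1+x_1)(1+x_2)-1\big)\mathsf e\mathsf e^\top+O(\nu\chi^L).\tag{17}$$

Project (14) onto $\mathfrak n$ and sum over layers $2,\dots,7$. The matrices $H_1,\dots,H_7$ are block diagonal, so (11), (12) and (17) give

$$\partial\Sigma=-\sum_{\ell=2}^7A_\ell\Sigma B_\ell+O(\nu\chi^L).$$

The map $\Sigma\mapsto\sum A_\ell\Sigma B_\ell$ is self-adjoint with spectrum in $[c,C]$. Since $\Sigma(0)=0$ and $\chi$ is nondecreasing, $\|\Sigma\|_F\le C\nu\chi^L$.

Let $o(1)$ refer to $\nu\to0$, uniformly over admissible $N$ and $h$. At time $\tau_1$, (13) and Proposition 5.1 give $x_i=-2+o(1)$. Hence (17) gives $z(\tau_1)=o(1)$. Since $\bar X_9-I$ and $W_9^\perp$ are $o(1)$ in operator norm,

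$$X_9(\tau_1)=I-2\mathsf e\mathsf e^\top+o(1).$$

This matrix has negative determinant.

For $\tau\ge\tau_1$, the bound $\partial z\le C\varpi$ keeps $z=o(1)$. Also $\|\bar E\|_2\le C\nu^{-4}\nu^{m/(4L)}=C\nu$. Thus $\|P-I\|_2\le1/2$, and so $\sigma_{\min}(X_9)\ge1/\Lambda$. One step moves $X_9$ by at most $\Lambda h$. For small $h_*$ the determinant cannot change sign again. □

### D.5 Proof of Theorem 6.1

Fix $\nu$ and $h_*$ as above, and put $\eta_*=L\epsilon^2h_*$. For $\tau\ge\tau_1$, let

$$\mathcal I_\tau=\big\{s\in[0,1]:\ \text{the loss at time }\tau\text{ for target }Y_s\text{ is at least }\tfrac12\sigma_{\min}(Y_s)^2\big\}.$$

These sets are closed. They decrease with $\tau$, because the loss is nonincreasing.

The continuous function $s\mapsto\det X_9(\tau)$ equals $1$ at $s=0$ and is negative at $s=1$. For some $s$, therefore, the predictor at time $\tau$ is singular. Every singular matrix is at distance at least $\sigma_{\min}(Y_s)$ from $Y_s$, so $\mathcal I_\tau$ is nonempty.

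By compactness, some $s$ lies in every $\mathcal I_\tau$. Take $Y=Y_s$. Monotonicity extends the loss bound to the times before $\tau_1$, and $\sigma_{\min}(Y)\ge1-4\nu$ gives the constant $1/3$. Section C.3 completes the proof. □

## E Amplification with Near-Identity Factors

Apply Proposition 5.1 with $m=4$, and work in $\mathbb V_a\oplus\mathbb V_b$. All constants in this appendix depend only on $\delta$.

### E.1 The initialization

Let $n=\lfloor L/14\rfloor$ and $\varphi_i=1-|1-i/n|$ for $0\le i\le2n$. For symmetric $\Omega,\Omega'$, an *excursion* consists of the $2n$ factors $H_i^{1/2}H_{i-1}^{-1/2}$, where

$$H_i=\operatorname{diag}(e^{-\varphi_i\Omega},e^{\varphi_i\Omega'}).$$

Its product is $I$. We concatenate seven excursions and fill the remaining layers with identities. On $\mathfrak n$, each excursion contributes to $\frac L{2n}\mathcal K_0$ the map

$$U\mapsto\frac1{2n}\sum_{i=1}^{2n}e^{\varphi_i\Omega}Ue^{\varphi_{i-1}\Omega'}.$$

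For $\lambda\ge0$, put $y_i=e^{\varphi_i\lambda}-1$ and

$$f_1(\lambda)=\frac1{2n}\sum_{i=1}^{2n}y_i,\qquad f_2(\lambda)=\frac1{2n}\sum_{i=1}^{2n}y_iy_{i-1}\ge\frac1n\sum_{i<n}y_i^2 .$$

For $n\ge2$, both functions increase continuously from $0$ to $\infty$, and

$$f_1\ge\tfrac13(e^{\lambda/2}-1),\qquad f_2\ge\tfrac13(e^{\lambda/2}-1)^2,\qquad f_1\le\sqrt{f_2}+\frac{e^\lambda}{2n}.$$

Fix $g$ with $g\mu\ge20+12\sqrt{2g}$. For each edge, choose $\lambda_{vv'}$ with $f_2(\lambda_{vv'})=g(1+\alpha_{vv'})^2/2$. Then $\lambda_{vv'}\le C$, and $f_1(\lambda_{vv'})\le\sqrt{2g}+1$ for large $L$.

Let $\Pi^\pm_{vv'}$ be the orthogonal projection onto the line spanned by $\sqrt{\alpha_{vv'}}\,\mathbf 1_v\pm\mathbf 1_{v'}$. For each of the three matchings and each sign, use an excursion with

$$\Omega=\sum\lambda_{vv'}\Pi^\pm_{vv'},\qquad \Omega'=\sum\lambda_{vv'}\Pi^\mp_{vv'},$$

where the sums run over the matching.

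Expand $e^{\varphi\Omega}=I+\sum(e^{\varphi\lambda_{vv'}}-1)\Pi^\pm_{vv'}$. For diagonal $U$, the off-diagonal terms cancel between the two signs, as in (8). The six excursions and the identity layers thus contribute $g\Delta U+\mathsf DU$, where

$$\mathsf D=\Big(6+\frac{L-14n}{2n}\Big)I+4\sum_{vv'}f_1(\lambda_{vv'})\operatorname{diag}(\Pi^+_{vv'})\preceq(19+12\sqrt{2g})I .$$

For the seventh excursion, take $\Omega'=0$ and $\Omega=\operatorname{diag}(\lambda_v)$, where $1+f_1(\lambda_v)=g\mu-\mathsf D_{vv}$. Then $0\le\lambda_v\le C$. For diagonal $U\in\mathfrak n$ we now have

$$\eta_0\mathcal K_0U=h(\Delta+\mu)U,\qquad h=2ng\eta_0/L .$$

Every factor is positive definite, so $Z_\ell=\log F_\ell^{(0)}$. These logarithms have norm $O(1/L)$ and change at no more than fourteen interfaces. Hence $\|F_\ell^{(0)}-I\|_2\le C/L$, and $|r_\pm|,\Theta_{\rm sh}\le C$.

### E.2 Proof of Proposition 6.3

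Let $a>0$ be a small constant, and take $N$ so large that $2^{-\delta N}\le\sqrt a$. Put $Y=I-aU(0)$ and $z=\|E-aU\|_F$.

Suppose that $\xi_4\le\sqrt a$ and $z\le a$ up to some iteration. Lemma A.1 with $p=p'=4$ gives, for small $\eta_0$ and $a$,

$$z^+\le(1-2c\eta_0)z+C\eta_0a^{3/2}\omega+C\eta_0^2(z^2+a^2\omega^2)\le(1-c\eta_0)z+C\eta_0a^{3/2}\omega .$$

Since $h$ is comparable to $\eta_0$, summation gives $z\le Ca^{3/2}$ and $\eta_0\sum z\le Ca^{3/2}$. Therefore

$$\xi_4\le C\eta_0\sum(z+a\omega)\le Ca .$$

For small $a$, both hypotheses persist for all time.

Finally,

$$1=h\sum u_0\le(\max u_0)^{1/2}\,h\sum(C\omega)^{1/2}\le C(\max u_0)^{1/2},$$

so $\max u_0\ge c$. It follows that $\sup_t\|E^{(t)}\|_2\ge ca-Ca^{3/2}\ge ca/2$. Section C.3 completes the proof. □
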